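# Concentration of noisy pairwise interaction network systems with many states: a counterexample and a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a pairwise interaction network model, agents on a graph change state by mutating and by observing their neighbors. For a fixed finite state space, Como, Fagnani and Zampieri proved that stationary distributions concentrate where the derivative of a mean-field Lyapunov function vanishes, provided the network is asymptotically totally mixing. This covers the Erdős–Rényi graphs $\mathcal G(n,p)$ with $np\to\infty$. We study how far this extends to large state spaces, on undirected graphs, for noisy models, in which every agent is reset at a fixed rate. Given $np\to\infty$, concentration holds almost surely for all noisy models with countably many states, and all Lyapunov functions with two bounded derivatives, if and only if $p=n^{-o(1)}$. For sparser graphs we construct a model, depending on the sampled graphs, whose mean-field equation is globally exponentially stable in total variation, but whose stationary population state is, along a subsequence, nearly singular to the equilibrium. For finite state spaces, we lower the power of the number of states in the concentration bound from $2$ to $1/2$. This power is optimal for general models, and it cannot go below $1/4$ even for uniformly noisy and stable ones.

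## I. Introduction

Pairwise interaction network (PIN) models are Markov chains in which the nodes of a graph revise their states one at a time, either spontaneously or after looking at a neighbor. They describe epidemics, opinion formation and evolutionary games. Their analysis usually starts from the mean-field ordinary differential equation (ODE), which treats the graph as complete. On complete graphs this is justified over bounded horizons by Kurtz's theorem [2], and in stationarity by results such as [3], [4].

Much is now known on other graphs. For finite state spaces, Keliger [5] proved that the ODE is accurate over bounded horizons, for all models and initial conditions, exactly when the graphs are quasi-random. Como, Fagnani and Zampieri [1] call this property asymptotic total mixing. They proved that it forces stationary distributions to concentrate where the derivative of any $\mathcal C^2$ mean-field Lyapunov function vanishes. Both results apply to $\mathcal G(n,p)$ as soon as $np\to\infty$. Initial conditions tailored to the sampled graph can raise the error to order $(np)^{-1/2}$ [6], which still vanishes. For the Kuramoto model, whose state space is a circle, a condition of the same kind suffices over subexponential horizons [7].

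The error bounds in [1] and [5] contain, respectively, the square and the cube of the number of states. One might expect such factors to be removable when agents forget their state at a constant rate and the ODE is exponentially stable.

In this paper we show that they are not, and we find exactly when the state space is irrelevant on Erdős–Rényi graphs. If any fixed number of random neighbors of a random node look like independent uniform nodes, then, under mild degree conditions, concentration holds for noisy models uniformly in the state space (Theorem 1). If a few neighbors identify the node, and the network is locally sparse and mixes at a polynomial rate in its degree, then concentration fails for a single noisy and stable model with countably many states, built from the network (Theorem 2). Thus, for all noisy countable-state models to concentrate on $\mathcal G(n,p)$, the condition $np\to\infty$ must be replaced by $p=n^{-o(1)}$ (Theorem 3). We also obtain the optimal power of the number of states in the finite-state bound of [1] (Theorem 4 and Example 3).

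In the counterexample, an agent that has been reset recovers its address in the graph from the addresses announced by a few neighbors. In the mean field no consistent system of addresses can survive. On the graph, the correct one arises by a rare fluctuation and then lasts much longer than it took to arise. Addresses repaired by neighbors appear in Gács's reliable cellular automata [8], and the identification of nodes from identified neighbors is the basis of percolation graph matching [9]. The comparison of entrance and exit costs follows Freidlin and Wentzell [10]. The main difficulty is to make this mechanism dominate the stationary distribution while keeping the ODE stable, with constants independent of the number of addresses.

Section II describes the models, Section III states the results, and Section IV gives examples. Section V contains the proofs and Section VI two open questions. The estimates on random graphs are in the Appendix.

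**Notation.** Graphs $\mathcal G=(\mathcal V,\mathcal E)$ are simple and undirected, and each edge gives two directed links in $\mathcal E$. We write $n=|\mathcal V|$, $m=|\mathcal E|>0$ and $d=m/n$. Node $u$ has neighborhood $N(u)$ and degree $d_u$. The fraction of links going from a set $S$ to a set $U$ is $e(S,U)$. A *network* is a sequence of graphs $\mathcal G_n$ of order $n$, with $n$ ranging over an infinite set. For a countable set $\mathcal A$, $\mathcal P(\mathcal A)\subset\ell^1(\mathcal A)$ is the simplex of probability vectors and $\delta^i$ is the point mass at $i$.

## II. PIN models and problem description

A PIN model has parameters $(\mathcal A,\rho,P,\phi)$. Here $\mathcal A$ is a finite or countable state space, $\rho\in[0,1]$, and $P$ and $\phi(\ell)$, for $\ell\in\mathcal A$, are stochastic matrices on $\mathcal A$. The configuration $X(t)\in\mathcal A^{\mathcal V}$ is driven by independent Poisson clocks.

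- Each agent *mutates* at rate $1-\rho$, moving from state $i$ to state $j$ with probability $P_{ij}$.
- Each link $(u,v)$ *rings* at rate $\rho/d$. If $u$ and $v$ are in states $i$ and $\ell$, then $u$ moves to $j$ with probability $\phi_{ij}(\ell)$.

This is the discrete-time chain of [1] run at rate $n$, so it has the same stationary distributions. We denote its generator by $\mathcal L$. Every clock event carries an independent random mark, which determines the outcome as a function of the states involved. The *type* $\theta(\mathbf x)\in\mathcal P(\mathcal A)$ of a configuration $\mathbf x$ is its empirical distribution.

**Definition 1.** For $\alpha>0$, a model is *$\alpha$-noisy* if there is $\pi\in\mathcal P(\mathcal A)$ with $(1-\rho)P_{ij}\ge\alpha\pi_j$ for all $i,j$. It is *noisy* if it is $\alpha$-noisy for some $\alpha>0$.

In such a model, each agent is *reset* at rate $\alpha$ to an independent sample of $\pi$. By Doeblin's condition, there is a unique stationary distribution $\mu_n$ on each graph $\mathcal G_n$. We ask when the type under $\mu_n$ agrees with the mean-field prediction.

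## III. Main results

### A. Limit drift and mean-field Lyapunov functions

The *limit drift* is
$$\overline D(\theta)=\Big((1-\rho)P^\top+\rho\sum_{\ell}\theta_\ell\,\phi(\ell)^\top-I\Big)\theta .$$
It is a quadratic map on $\ell^1(\mathcal A)$, and its first two derivatives are bounded on $\mathcal P(\mathcal A)$ by absolute constants. Let $\Psi_t$ be the flow of the ODE $\dot\theta=\overline D(\theta)$, which preserves $\mathcal P(\mathcal A)$ for $t\ge0$.

**Definition 2.** A *Lyapunov function* is a function $V$, of class $\mathcal C^2$ on a neighborhood of $\mathcal P(\mathcal A)$ in $\ell^1(\mathcal A)$, such that $\dot V:=\nabla V\cdot\overline D\le0$ on $\mathcal P(\mathcal A)$ and
$$\|V\|:=\sup_{\theta\in\mathcal P(\mathcal A)}\sup_{i,j}\max\{|\partial_iV(\theta)|,|\partial_i\partial_jV(\theta)|\}<\infty .$$
For $C,\lambda>0$, a model is *$(C,\lambda)$-stable* if
$$\|\Psi_t\theta-\Psi_t\theta'\|_1\le Ce^{-\lambda t}\|\theta-\theta'\|_1\qquad\text{for all }t\ge0\text{ and }\theta,\theta'\in\mathcal P(\mathcal A).$$

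The property established in [1, Theorem 1] for finite $\mathcal A$ is
$$\lim_{n\to\infty}\mu_n\{\mathbf x:\dot V(\theta(\mathbf x))>-\delta\}=1\qquad\text{for every }\delta>0. \tag{1}$$

**Remark 1.** A stable model has a unique equilibrium $\theta^*$. Fix a state $i$ and a smooth $\psi\ge0$ that vanishes near $\theta_i^*$. Choose $T$ such that $\psi((\Psi_T\theta)_i)=0$ for all $\theta\in\mathcal P(\mathcal A)$. Then
$$V(\theta)=\int_0^T\psi((\Psi_t\theta)_i)\,dt$$
satisfies $\dot V(\theta)=-\psi(\theta_i)$. By Grönwall's inequality, $\|V\|$ is bounded in terms of $T$ and $\psi$ alone. Hence, for a stable model, (1) for all $V$ implies that each $\theta_i$ converges in probability to $\theta_i^*$.

### B. Mixing networks and locating networks

The *total mixing gap* of [1] is
$$W_{\mathcal G}=\max_{S\cap U=\emptyset}\Big|e(S,U)-\frac{|S||U|}{n(n-1)}\Big| ,$$
and a network is *asymptotically totally mixing* (ATM) if $W_{\mathcal G_n}\to0$. We distinguish two kinds of ATM networks.

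**Definition 3.** Draw $u$ uniformly from $\mathcal V$, and then $v_1,\dots,v_k$ independently and uniformly from $N(u)$ (from $\mathcal V$ if $u$ is isolated). Let $\Delta_k$ be the total variation distance between the law of $(v_1,\dots,v_k)$ and the uniform law on $\mathcal V^k$. An ATM network is *$k$-mixing* if $d\to\infty$, $\max_ud_u=O(d)$ and $\Delta_k\to0$.

A tuple in $N(u)^k$ is *ambiguous for $u$* if its entries have a common neighbor other than $u$. A graph is *$(s,h)$-sparse* if every set of $j\le s$ nodes spans at most $hj$ edges.

**Definition 4.** Let $k\ge2$ and $h\ge1$ be integers. A network with $d\to\infty$ is *$(k,h)$-locating* if there is $c\in(0,1)$ such that, for each $s$ and all large $n$:

- (L1) $W_{\mathcal G_n}\le d^{-c}$;
- (L2) the number of ambiguous $k$-tuples, summed over all nodes $u$, is at most $nd^{k-c}$;
- (L3) $\mathcal G_n$ is $(s,h)$-sparse.

**Proposition 1.** *Let $np\to\infty$ and $\mathcal G_n=\mathcal G(n,p)$.*

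1. *Almost surely, $d\sim np$ and $W_{\mathcal G_n}=O((np)^{-1/2})$.*
2. *If $p=n^{-o(1)}$, the network is almost surely $k$-mixing for every $k$.*
3. *If $p\le n^{-\gamma}$ for some $\gamma>0$ and infinitely many $n$, and $k,h>1/\gamma$ are integers, then a deterministic subsequence is almost surely $(k,h)$-locating.*

*Proof.* See the Appendix. ∎

### C. Concentration and its failure

**Theorem 1.** *Consider a $k$-mixing network, any sequence of $\alpha$-noisy models, and Lyapunov functions $V_n$ with $\|V_n\|\le1$. The models may depend on the graphs. Then*
$$\limsup_{n\to\infty}\mathbb E_{\mu_n}[-\dot V_n(\theta)]\le4(1-\alpha)^k .$$
*In particular, if the network is $k$-mixing for every $k$, then (1) holds for every noisy model and every Lyapunov function.*

*Proof.* See Section V-B. ∎

**Theorem 2.** *Let $k\ge2$, $h\ge1$ and $0<\eta<1/4$. There are $\alpha,C,\lambda>0$, depending only on $k,h,\eta$, with the following property.*

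*For every $(k,h)$-locating network there is a single $\alpha$-noisy, $(C,\lambda)$-stable model with countable state space and all $P_{ij}>0$, a state $\circ$, and a Lyapunov function with $\|V\|\le C$, such that*
$$\theta^*_\circ\ge1-\eta\qquad\text{but}\qquad\lim_{n\to\infty}\mu_n\{\theta_\circ\le\eta\ \text{ and }\ \dot V(\theta)=-1\}=1 . \tag{2}$$
*The same holds, with the same constants, for a sequence of finite models with $|\mathcal A_n|\le Cn^{k-1}$.*

*Proof.* See Sections V-C to V-F. ∎

**Theorem 3.** *Let $np\to\infty$ and $\mathcal G_n=\mathcal G(n,p)$.*

1. *If $p=n^{-o(1)}$, then almost surely (1) holds for every noisy model and every Lyapunov function.*
2. *Otherwise, for each $\eta\in(0,1/4)$ there is almost surely a noisy and stable model with countably many states, depending on the sampled graphs, for which (2) holds along a subsequence. In particular, (1) fails.*

*Proof.* If $p$ is not $n^{-o(1)}$, then $p\le n^{-\gamma}$ infinitely often for some $\gamma>0$. Combine Proposition 1 with Theorems 1 and 2. ∎

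For finite state spaces, [1, Theorem 3] has an error term proportional to $|\mathcal A|^2W_{\mathcal G}$. The next bound, which needs no noise, improves the power of $|\mathcal A|$.

**Theorem 4.** *For every graph, PIN model, stationary distribution $\mu$ and Lyapunov function $V$, and every $\delta>0$,*
$$\mu\{\dot V(\theta)\le-\delta\}\le\frac{46\|V\|}{\delta}\sqrt{\min\{|\mathcal A|,n\}}\,\Big(W_{\mathcal G}+\frac1n\Big).$$

*Proof.* See Section V-A. ∎

## IV. Examples of applications

### A. Deterministic networks

**Example 1 (dense networks).** Consider an ATM network with $p:=d/n$ bounded away from zero. By the counting lemma [11], a fixed graph with $j$ edges has homomorphism density $p^j+o(1)$. Applied to $K_{1,k}$ and $K_{2,k}$, together with Chebyshev's inequality, this shows that all but $o(n^k)$ tuples have $(p^k+o(1))n$ common neighbors. In particular, all but $o(n)$ degrees are $(1+o(1))d$.

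Each such tuple therefore has probability at least $(1-o(1))n^{-k}$ in Definition 3, so the network is $k$-mixing for every $k$. By Theorem 1 and Remark 1, the model of Theorem 2 does concentrate at $\theta^*$ on these networks, complete graphs included.

**Example 2 (Ramanujan graphs).** Consider non-bipartite $d$-regular Ramanujan graphs whose degree and girth both diverge, for instance from the construction of Lubotzky, Phillips and Sarnak [12]. The expander mixing lemma gives (L1). A pair of neighbors is ambiguous only if its entries coincide, which gives (L2) with $k=2$. Small subgraphs are forests, which gives (L3) with $h=1$. So Theorem 2 applies to an explicit network of optimal spectral expanders.

### B. The dependence on the number of states

By Theorem 4, concentration holds for a sequence of models whenever $\|V_n\|$ is bounded and $|\mathcal A_n|^{1/2}W_{\mathcal G_n}\to0$.

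**Example 3 (the power $1/2$ is optimal).** As in the lower bounds of [5], [6], we plant information about the graph in the configuration. Take a typical sequence $\mathcal G(n,1/2)$, with $\mathcal A_n=\mathcal V\times\{0,1\}$ and $\rho=1$. An agent in state $(a,i)$ that meets state $(b,j)$ moves to $(a,1)$ if $b\in N(a)$, and to $(a,0)$ otherwise. Put
$$y=\sum_a\theta_{(a,1)},\qquad Q=\sum_{(a,b)\in\mathcal E}\ \sum_{i,j}\theta_{(a,i)}\theta_{(b,j)} .$$
Along the ODE, $Q$ is constant and $\dot y=Q-y$. Hence $V_n=(y-Q)^2$ satisfies $\dot V_n=-2V_n$ and $\|V_n\|\le12$.

The configuration $\mathbf x_u=(u,1)$ is absorbing, and there $\dot V_n\to-1/2$. Yet $|\mathcal A_n|^aW_{\mathcal G_n}=O(n^{a-1/2})\to0$ for every $a<1/2$.

**Example 4 (noise and stability do not remove the dependence).** Given $a<1/4$, choose $\gamma\in(1/2,1)$ with $a<(1-\gamma)/2$. Proposition 1 with $p=n^{-\gamma}$ gives a $(2,2)$-locating network with $W_{\mathcal G_n}=O(n^{-(1-\gamma)/2})$. Theorem 2 gives ergodic models with $|\mathcal A_n|=O(n)$, noisy and stable with constants independent of $n$, for which (2) holds. Yet $|\mathcal A_n|^aW_{\mathcal G_n}\to0$.

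## V. Proofs of the main results

### A. Mean drift and proof of Theorem 4

It is convenient to allow overlapping sets in the mixing gap. We have
$$w:=\max_{S,U\subseteq\mathcal V}\Big|e(S,U)-\frac{|S||U|}{n^2}\Big|\le4W_{\mathcal G}+\frac1n,\qquad\frac1n\sum_u\Big|\frac{d_u}{d}-1\Big|\le2w . \tag{3}$$
For the first inequality, average over the disjoint pairs $(S\cap R,U\setminus R)$, with $R$ a uniformly random set. Each pair of distinct nodes in $S\times U$ is retained with probability $1/4$. Passing from distinct pairs to all pairs costs $1/n$. For the second inequality, take $U=\mathcal V$ and let $S$ be the nodes of degree above, or below, $d$.

Given $V$, define
$$g_\theta(i,\ell)=\sum_j\phi_{ij}(\ell)\big(\partial_jV(\theta)-\partial_iV(\theta)\big).$$
This is bounded by $2\|V\|$ and is $2\|V\|$-Lipschitz in $\theta$. The following identity is the starting point of [1], with the remainder expressed in our norm.

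**Lemma 1.** *For every stationary distribution $\mu$, $|\mathbb E_\mu\dot V|\le2\|V\|/n+|\mathbb E_\mu\Gamma|$, where*
$$\Gamma(\mathbf x)=\frac1m\sum_{(u,v)\in\mathcal E}g_{\theta(\mathbf x)}(\mathbf x_u,\mathbf x_v)-\frac1{n^2}\sum_{u,v\in\mathcal V}g_{\theta(\mathbf x)}(\mathbf x_u,\mathbf x_v).$$

*Proof.* A jump changes the type by $(\delta^j-\delta^i)/n$, so the first-order Taylor remainder of $V$ is at most $2\|V\|/n^2$. The total rate is $n$. Hence $|\mathcal L(V\circ\theta)-\dot V-\rho\Gamma|\le2\|V\|/n$. Since $V$ is bounded on the simplex, $\mathbb E_\mu\mathcal L(V\circ\theta)=0$. ∎

*Proof of Theorem 4.* Fix a configuration. It splits $\mathcal V$ by state into $q\le\min\{|\mathcal A|,n\}$ nonempty sets $S_i$. Let $M_{ij}=e(S_i,S_j)-|S_i||S_j|/n^2$.

We use a standard cut-norm estimate. For independent uniform signs $\epsilon_j$, Khintchine's inequality [13] gives $\|a\|_2\le\sqrt2\,\mathbb E|\sum_ja_j\epsilon_j|$. Therefore
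$$\sum_{i,j}|M_{ij}|\le\sqrt{2q}\ \mathbb E\sum_i\Big|\sum_jM_{ij}\epsilon_j\Big|\le4\sqrt{2q}\,w ,$$
where the last step splits rows and columns according to their signs. So $|\Gamma|\le8\sqrt{2q}\,w\|V\|$. Lemma 1, (3) and Markov's inequality applied to $-\dot V$ give the claim. ∎

### B. Proof of Theorem 1

All $o(1)$ terms in this proof are uniform over the models. Draw a uniform node $u$, a uniform neighbor $v$ of $u$ as in Definition 3, and an independent uniform node $v'$. By (3), the law of $(u,v)$ is within $o(1)$ of that of a uniform link.

Fix $T$. Let $X$ be a stationary process on $[0,T]$, independent of $(u,v,v')$. Let $X'$ have the same initial configuration and the same marked clocks, except that the mutation clock of $u$ and the clocks of the links leaving $u$ are resampled. Given $(u,v,v')$, the configuration $X'(T)$ has law $\mu_n$. Writing $\Theta'=\theta(X'(T))$, we get
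$$\mathbb E_{\mu_n}\Gamma=\mathbb E\big[g_{\Theta'}(X'_u(T),X'_v(T))-g_{\Theta'}(X'_u(T),X'_{v'}(T))\big]+o(1). \tag{4}$$

Describe the resampled clocks by two pieces of data. The first is the record $\omega$ of the times and marks of the mutations and interactions of $u$. The second is a sequence $v_1,v_2,\dots$ of independent uniform neighbors of $u$, assigned to the interactions from the last one backwards.

Given $u$, interactions occur at rate $\rho d_u/d$. By (3), the law of $(\omega,v,v_1,\dots,v_{k-1})$ is therefore within $2Tw+\Delta_k=o(1)$ in total variation of a *product law*. Under the product law the interaction rate is $\rho$, and the $k$ nodes are uniform and independent of each other and of $\omega$. Moreover, this vector is independent of $(X,v')$.

Let $E$ be the event that $\omega$ contains a reset followed by at most $k-1$ interactions. Since $\rho+\alpha\le1$,
$$\mathbb P(E^c)\le e^{-\alpha T}+\Big(\frac{\rho}{\rho+\alpha}\Big)^k+o(1)\le e^{-\alpha T}+(1-\alpha)^k+o(1).$$
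On $E$, let $Y$ be the state obtained by applying the events of $\omega$ from the last reset on, reading the states of $v_1,\dots,v_{k-1}$ from $X$. Thus $Y$ is a function of $(\omega,v_1,\dots,v_{k-1},X)$ only.

The processes $X$ and $X'$ agree outside the set $\mathcal C$ of endpoints of self-avoiding paths $u=a_0,a_1,\dots,a_j$ whose links $(a_i,a_{i-1})$ ring in increasing order during $[0,T]$. Given $u$, this set is independent of $v,v',v_1,v_2,\dots$. Counting paths gives
$$\mathbb E[\,|\mathcal C|\mid u\,]\le\exp\big(T\max_ad_a/d\big)=O(1).$$
Also $d_u\ge d/2$ with probability $1-o(1)$. Hence, with probability $1-o(1)$, none of $v,v',v_1,\dots,v_{k-1}$ lies in $\mathcal C$, and then $X'_u(T)=Y$ on $E$. Finally, $\Theta=\theta(X(T))$ satisfies $\|\Theta-\Theta'\|_1\le2|\mathcal C|/n$.

Up to $o(1)$, the contribution of $E$ to (4) is thus
$$\mathbb E\big[\mathbf 1_E\big(g_\Theta(Y,X_v(T))-g_\Theta(Y,X_{v'}(T))\big)\big].$$
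Under the product law this vanishes, by symmetry between $v$ and $v'$. So it is $o(1)$. The contribution of $E^c$ is at most $4\,\mathbb P(E^c)$ in absolute value. Apply Lemma 1, and let $n\to\infty$ and then $T\to\infty$. The last assertion of the theorem follows from Markov's inequality. ∎

### C. The address model

Let $r=8h$. Let $\mathcal H$ be a finite or countable disjoint union of finite graphs. Its nodes are called *addresses*, and each has a color in $\{1,\dots,r\}$. The model has three kinds of states:

- the *blank* state $\circ$;
- *lists* $(b_1,\dots,b_j)$ of addresses, with $1\le j\le k-1$;
- *claims* $[a,j]$, with $a$ an address and $0\le j\le r$.

An agent in state $[a,r]$ *announces* $a$.

Fix $0\le\varepsilon\le\alpha\le1/4$ with $\alpha>0$, and a strictly positive probability vector $\nu$ on the states. Set $\rho=1-\alpha$, and let every row of $P$ equal $(1-\varepsilon)\delta^\circ+\varepsilon\nu$. The model is then $\alpha$-noisy.

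An interaction with an agent that announces nothing has no effect. An agent that interacts with an announcer of $b$ is said to *hear* $b$. With probability $\varepsilon$ it then *guesses*: it moves to $[a,r]$ with $a$ uniform in $N(b)$, or stays put if $N(b)$ is empty. Otherwise it follows these rules, with neighborhoods taken in $\mathcal H$.

1. A blank agent moves to $(b)$.
2. An announcer of $a$ stays put if $b\in N(a)$, and moves to $(b)$ otherwise.
3. Any other agent tosses a fair coin. On heads it moves to $(b)$. On tails:
   - a list of length less than $k-1$ is extended by $b$;
   - a list $(b_1,\dots,b_{k-1})$ becomes $[a,0]$ if $a$ is the only common neighbor of $b_1,\dots,b_{k-1},b$;
   - a claim $[a,j]$ becomes $[a,j+1]$ if $b\in N(a)$ and $b$ has color $j+1$;
   - in all other cases nothing happens.

When $\varepsilon=0$, an agent can pass from blank to announcing $a$ only by hearing $r$ distinct neighbors of $a$.

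### D. Stability of the mean-field ODE

**Lemma 2.** *Let $\varepsilon=0$ and $\zeta>0$. There are $s$ and $T$, depending only on $h,\alpha,\zeta$, such that if $\mathcal H$ is $(s,h)$-sparse then $(\Psi_T\theta)_\circ\ge1-\zeta$ for every $\theta$.*

*Proof.* Choose $L\ge1$ such that $\tau=L^{-2}$ satisfies $e^{-\alpha L}\le\tau/2$ and $\tau/2+L\tau\le\zeta$. Choose an integer $M\ge1$ such that $T=(M+2)L$ satisfies $2L^2T^r<2^M$. Set $s=2^{M+1}$, which exceeds $r$.

Let $f_b(t)=(\Psi_t\theta)_{[b,r]}$. Consider a single agent with initial law $\theta$, which is reset to blank at rate $\alpha$ and hears the addresses $b$ according to independent Poisson processes of intensities $\rho f_b(t)$. Its law at time $t$ is $\Psi_t\theta$, since both solve the same linear equation in $\ell^1$.

Call a set $U$ of addresses a *cover from time $t$* if $\sum_{a\notin U}f_a(t')\le\tau$ for all $t'\in[t,T]$. We find a cover of bounded size, and then halve it repeatedly.

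*A bounded cover.* Put
$$F_b=\int_0^Tf_b(t)\,dt,\qquad z_a=\sum_{B\subseteq N(a),\ |B|=4h}\ \prod_{b\in B}F_b .$$
Sparsity excludes $K_{4h,4h}$, so any $4h$ addresses have fewer than $4h$ common neighbors. Since $\sum_bF_b\le T$, this gives $\sum_az_a\le T^{4h}$.

The probability of hearing $r=8h$ distinct neighbors of $a$ during $[0,T]$ is at most $z_a^2$. Let $U_0=\{a:z_a>\tau/(2T^{4h})\}$. Then
$$|U_0|\le2L^2T^r<2^M,\qquad\sum_{a\notin U_0}z_a^2\le\tau/2 .$$
The agent escapes resetting during $[0,L]$ with probability at most $\tau/2$. So $U_0$ is a cover from time $L$.

*Halving.* Let $U$ be a cover from time $t$ with $|U|<2^M$. Let $U'$ be the set of addresses with at least $r-1$ neighbors in $U$.

Suppose the agent announces an address outside $U'$ at a time $t'\in[t+L,T]$. Then, during $[t'-L,t']$, either it was not reset or it heard at least two addresses outside $U$. This has probability at most $\tau/2+(L\tau)^2/2=\tau$. So $U'$ is a cover from time $t+L$.

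Moreover, $|U'|\le|U|/2$. Otherwise, take $j=\lfloor|U|/2\rfloor+1$ elements of $U'$ and add them to $U$. The resulting set has fewer than $3j$ addresses, and at most $s$. It spans at least $(r-1)j/2>3hj$ edges, contrary to sparsity.

After $M$ halvings, the empty set is a cover from time $T-L$. An agent that is not blank at time $T$ either was not reset during $[T-L,T]$ or heard an address during that interval. This has probability at most $\tau/2+L\tau\le\zeta$. ∎

**Proposition 2.** *There are $s$, $\varepsilon\in(0,\alpha]$, $C$ and $\lambda$, depending only on $h,\alpha,\eta$, such that if $\mathcal H$ is $(s,h)$-sparse then the address model is $(C,\lambda)$-stable and $\theta^*_\circ\ge1-\eta$.*

*Proof.* For $\varepsilon=0$, the point $\delta^\circ$ is an equilibrium. The linearized equation there, on zero-sum vectors, is
$$\dot y=-\alpha y+\rho\sum_by_{[b,r]}\big(\delta^{(b)}-\delta^\circ\big).$$
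The second operator on the right has norm at most $2$ and square zero. Hence $\|y(t)\|_1\le(1+2t)e^{-\alpha t}\|y(0)\|_1$. Fix $T_1$ such that this factor is at most $1/4$.

The drift has uniformly bounded first and second derivatives. Turning on $\varepsilon$ changes it by $O(\varepsilon)$ in $\mathcal C^1$ norm, with an absolute constant. By Grönwall's inequality, there is $\zeta\in(0,\eta/2]$, depending only on $T_1$ and $\eta$, such that for all small $\varepsilon$ the map $\Psi_{T_1}$ is $\tfrac12$-Lipschitz on the convex set
$$\mathcal B=\{\theta\in\mathcal P(\mathcal A):\|\theta-\delta^\circ\|_1\le4\zeta\}=\{\theta\in\mathcal P(\mathcal A):\theta_\circ\ge1-2\zeta\}.$$

Take $s$ and $T$ from Lemma 2. For small $\varepsilon$, Grönwall's inequality also gives $\|\Psi_{T_1}\delta^\circ-\delta^\circ\|_1\le2\zeta$ and $\Psi_T\mathcal P(\mathcal A)\subseteq\mathcal B$. The first of these implies $\Psi_{T_1}\mathcal B\subseteq\mathcal B$. So $\Psi_{T+jT_1}$ has Lipschitz constant $O(2^{-j})$ on $\mathcal P(\mathcal A)$. This yields stability and $\theta^*\in\mathcal B$. None of the constants depends on $\mathcal H$, its coloring, or $\nu$. ∎

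### E. The address model on a locating network

Fix a $(k,h)$-locating network. In this subsection $n$ is large, and all $o(\cdot)$ terms are uniform over configurations. By (L1) and (3), $w\le5d^{-c}$.

Call $u$ *good* if $d/2\le d_u\le2d$ and at most $d^{k-c/2}$ tuples are ambiguous for $u$. By (L2) and (3), all but $o(n)$ nodes are good, and only $o(m)$ links leave the others. If $a\ne u$, every tuple in $(N(u)\cap N(a))^k$ is ambiguous for $u$. Hence
$$|N(u)\cap N(a)|\le d^{1-c/(2k)}\qquad\text{for good }u\text{ and all }a\ne u. \tag{5}$$

Set $\sigma_0=(\log d)^{-2}$. The next lemma uses the standard device of deleting a maximal non-expanding set.

**Lemma 3.** *There are sets of good nodes $S_0\subset\dots\subset S_J$, with $|S_j|=2^j$ and $\sigma_0n\le2^J<2\sigma_0n$, such that every node of $S_{j+1}\setminus S_j$ has a neighbor in $S_j$.*

*Proof.* For a set $Z$ of good nodes, let $\partial Z$ be the set of good nodes outside $Z$ with a neighbor in $Z$. Take a largest $Z$, possibly empty, with $|\partial Z|\le|Z|\le n/4$. At least $n/3$ nodes have no link to $Z$, so $|Z|\le3wn=o(n)$.

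Let $S$ be a nonempty set of good nodes, disjoint from $Z$, with $|S|\le n/8$. Maximality gives $|\partial(Z\cup S)|>|Z|+|S|$, and hence $|\partial S\setminus Z|>|S|$. Starting from one good node outside $Z$, we can therefore double repeatedly. ∎

Color $\mathcal G_n$ by dividing both $S_J$ and its complement as evenly as possible among the $r$ colors. We run the address model on $\mathcal G_n$ with fixed $\varepsilon\in(0,\alpha]$. We assume that $\mathcal H$ contains this colored graph as a union of components, and that $\nu_{[u,r]}\ge n^{-3}$ for each of its nodes $u$.

Agent $u$ is *right* if it announces $u$, and *wrong* if it announces another address.

Suppose a set $S$ contains at least $\sigma n$ nodes of each color, where $\sigma\ge\sigma_0/(2r)$. Call a good node *ready* for $(S,\sigma)$ if it has at least $\sigma d/2$ neighbors of each color in $S$. By (3), at most $2rwn/\sigma=o(n)$ good nodes are not ready. Put $K=k+r$.

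**Lemma 4.** *There is $c_1\in(0,1)$, depending only on $k,h$, with the following property. Let $u$ be ready for $(S,\sigma)$, and fix its state at the start of a time interval of length $\tau\le1$. There is an event of probability at least $(c_1\sigma\tau)^K$, determined by the marked clocks of the links leaving $u$, on which $u$ ends the interval right, provided that $u$ does not mutate and all its neighbors in $S$ are right throughout. On this event no ring makes $u$ wrong. The same holds for $\varepsilon=0$.*

*Proof.* Consider words $v_1,\dots,v_K$ in $N(u)\cap S$ such that $(v_1,\dots,v_k)$ is not ambiguous for $u$, and $v_{k+j}$ has color $j$ for $1\le j\le r$. If $u$ initially announces $a\ne u$, require also $v_1\notin N(a)$. By goodness and (5), there are at least $\frac12(\sigma d/2)^K$ such words.

Let the event be that the links leaving $u$ ring exactly $K$ times, along such a word, with no guess, with the first coin heads and the others tails. Each word has probability at least $e^{-2}(\tau/8d)^K/K!$, which gives the bound.

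On this event, an agent that is right stays right. Any other agent passes through $(v_1)$, then $[u,0]$, and finally $[u,r]$. ∎

We now show that correct addresses last for an exponential time, with an exponent that does not deteriorate as $\alpha$ decreases.

**Lemma 5.** *There are $z_0,\kappa,\alpha_0>0$, depending only on $k,h$, such that the following holds for $\alpha\le\alpha_0$. If initially at most $z_0n$ agents are not right, then with probability $1-o(1)$ more than $n/2$ agents are right at all times up to $e^{\kappa n}$.*

*Proof.* Let $\mathcal R$ be the set of nodes ready for $(\mathcal V,1/(2r))$. For $u\in\mathcal R$, consider the *ideal* dynamics of $u$, in which all other agents are permanently right and there are no mutations or guesses. Let $\varphi_u(i)$ be the expected time for $u$ to become right from state $i$ in this dynamics.

By Lemma 4, $\varphi_u\le B:=(2r/c_1)^K$. For $i\ne[u,r]$ we have $\varphi_u(i)\ge1/2$, because $u$ interacts at rate at most $2$. The ideal drift of $\varphi_u$ is $-1$ at these states and $0$ at $[u,r]$.

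Define
$$\Phi(\mathbf x)=\frac1n\sum_{u\in\mathcal R}\Big(\varphi_u(\mathbf x_u)+4B\,\mathbf 1\{u\text{ is wrong}\}\Big).$$
Let $z$ be the fraction of agents that are not right, and $y$ the fraction that are wrong. Then
$$z/2-o(1)\le\Phi\le5Bz. \tag{6}$$

We bound $\mathcal L\Phi$ when $z\le1/2$. Removing mutations and setting $\varepsilon=0$ changes $\mathcal L\Phi$ by at most $5B(\alpha+\varepsilon)\le10B\alpha$. In the resulting dynamics there are three contributions.

*The terms $\varphi_u$.* A link $(u,v)$ acts as in the ideal dynamics unless neither endpoint is right, or $v$ is wrong. By (3), these links form a fraction at most $z^2+y+o(1)$. So these terms contribute at most $-z+Bz^2+By+o(1)$.

*Agents that become wrong.* Such an agent $u$ is in a state $[a,r-1]$ with $a\ne u$. It interacts either with a wrong agent or with a right agent in $N(u)\cap N(a)$. By (3) and (5), the contribution is at most $4Bz^2+o(1)$.

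*Agents that cease to be wrong.* An agent wrongly announcing $a$ stops when it hears a right agent outside $N(a)$. By (3) and (5), the contribution is at most $-4B\rho\,y(1-z)+o(1)\le-By+o(1)$.

Adding these,
$$\mathcal L\Phi\le-z+5Bz^2+10B\alpha+o(1).$$
Set $\beta=1/(40B)$ and $\alpha_0=\beta^3$. If $\beta/2\le\Phi\le\beta$, then (6) gives $4\beta^2\le z\le1/(10B)$, and so $\mathcal L\Phi\le-\beta^2$.

The jumps of $n\Phi$ are at most $5B$, and their total rate is at most $n$. Let $\xi=\beta^2/(25B^2)$ and $F=e^{\xi n\Phi}$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
$$\mathcal LF\le nF\,(-\xi\beta^2+25B^2\xi^2)=0\qquad\text{when }\beta/2\le\Phi\le\beta .$$
When $\Phi<\beta/2$ we have $\mathcal LF\le2ne^{\xi\beta n/2}$. By Dynkin's formula, starting from $\Phi\le\beta/2$, the probability that $\Phi$ exceeds $\beta$ by time $t$ is at most $(1+2nt)e^{-\xi\beta n/2}$.

Take $\kappa=\xi\beta/4$ and $z_0=\beta/(10B)$, and conclude by (6). ∎

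Let $\mathcal Q$ be the set of configurations with at most $\sqrt\alpha\,n$ announcers. For small $\alpha$, creating the correct addresses from $\mathcal Q$ has a smaller exponential cost than destroying them.

**Lemma 6.** *Let $\alpha$ be small enough in terms of $k,h$. There is a bounded sequence of times $t_n\ge1$ such that, from every configuration in $\mathcal Q$, with probability at least $e^{-\kappa n/2}$ at most $z_0n$ agents are not right at time $t_n$.*

*Proof.* *Step 1: clearing.* Let $S_0=\{u_0\}$, and let $U$ consist of $u_0$ and all announcers. Require the following during $[0,1]$:

- no link pointing to $U$ rings;
- each agent of $U$ mutates exactly once, $u_0$ to $[u_0,r]$ and the others to $\circ$;
- no other agent mutates.

This has probability at least
$$e^{-|U|-wn}\,e^{-\alpha n}(\alpha/2)^{|U|}\,\varepsilon n^{-3}\ \ge\ \exp\Big(-n\big[\alpha+\sqrt\alpha\log(2e/\alpha)+o(1)\big]\Big).$$
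Afterwards $u_0$ is right and no agent is wrong.

*Step 2: the clean chain.* In a configuration with no wrong agent, call a marked clock event *harmful* if it is a mutation or would make an agent wrong. Mutations and guesses have total rate at most $2\alpha n$. Any other harmful event involves an agent $u$ in a state $[a,r-1]$ with $a\ne u$, and a link from $u$ into $N(a)$. By (5), these have total rate $o(n)$.

The *clean chain* ignores harmful events. In it, no agent becomes wrong and right agents stay right. The true chain follows the clean one until the first harmful event, whose rate is always at most $3\alpha n$. So any set of trajectories of duration $t$ has true probability at least $e^{-3\alpha nt}$ times its clean probability. The remaining steps concern the clean chain.

*Step 3: growth by guessing.* Suppose the agents of $S_j$ are right, with $j<J$. Each node of $S_{j+1}\setminus S_j$ guesses its own address, through its neighbor in $S_j$, at rate at least $\varepsilon/(4d^2)$. So they all become right within time $2^j/n$ with probability at least
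$$\Big(\frac{\varepsilon2^j}{8d^2n}\Big)^{2^j}.$$
The product over $j<J$ is $\exp\big(-O(\sigma_0n\log(d/\sigma_0))\big)=e^{-o(n)}$. The total duration is at most $1$.

*Step 4: doubling.* We now have a set $S$ of right agents with exactly $\sigma n$ nodes of each color, where $\sigma=\lfloor2^J/r\rfloor/n\ge\sigma_0/(2r)$. Fix a constant $\sigma_1\le1/(4r)$.

While $\sigma<\sigma_1$, choose $\sigma n$ ready nodes of each color outside $S$. Their clocks are independent. By Lemma 4, they all become right within time $\sigma$ with probability at least $(c_1\sigma^2)^{Kr\sigma n}$. Add them to $S$ and double $\sigma$.

These stages last at most $2\sigma_1\le1$ in total. They all succeed with probability $\exp(-O(\sigma_1\log(1/\sigma_1))\,n)$. Choose $\sigma_1$, depending only on $k,h$, so that this is at least $e^{-\kappa n/8}$.

*Step 5: spreading.* Now $S$ has at least $\sigma_1n$ nodes of each color. Choose an integer $T_2$ with $(1-(c_1\sigma_1)^K)^{T_2}\le z_0/4$. By Lemma 4, after $T_2$ further units of time, the expected fraction of agents that are not right is at most $z_0/4+o(1)$. With probability at least $1/2$, this fraction is at most $z_0$.

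The total duration $t_n\in[1,T_2+3]$ does not depend on the initial configuration. The overall probability is at least
$$\exp\Big(-n\big[\kappa/8+\alpha+\sqrt\alpha\log(2e/\alpha)+3\alpha(T_2+2)+o(1)\big]\Big).$$
Since $\kappa$ and $T_2$ depend only on $k,h$, this exceeds $e^{-\kappa n/2}$ for small $\alpha$. ∎

### F. Proof of Theorem 2

*Choice of the model.* First choose $\alpha$ small enough for Lemmas 5 and 6, and with $\sqrt\alpha\le\eta/24$. Then take $s,\varepsilon,C,\lambda$ from Proposition 2. Finally choose $n_0\ge2$ such that, for $n\ge n_0$, the graph $\mathcal G_n$ is $(s,h)$-sparse and Lemma 3 applies.

For the countable model, let $\mathcal H$ be the disjoint union of the colored graphs $\mathcal G_n$ with $n\ge n_0$. It is $(s,h)$-sparse. A suitable $\nu$ exists because $\sum_{n\ge2}n\cdot n^{-3}<1$.

For the finite models, let $\mathcal H=\mathcal G_n$. The number of states is then $\sum_{j<k}n^j+(r+1)n=O(n^{k-1})$.

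In both cases, Proposition 2 gives stability and $\theta^*_\circ\ge1-\eta$.

*The set $\mathcal Q$ is negligible.* Let $X$ be the stationary process. For integers $0\le j\le e^{\kappa n}/t_n$, let $E_j$ be the event that $X(jt_n)\in\mathcal Q$ and that $X$ avoids $\mathcal Q$ throughout
$$[(j+1)t_n,\ (j+1)t_n+e^{\kappa n}].$$
These events are disjoint. By Lemmas 5 and 6 and the Markov property, each has probability at least $\frac12\mu_n(\mathcal Q)e^{-\kappa n/2}$. Therefore
$$\mu_n(\mathcal Q)\le2t_ne^{-\kappa n/2}\longrightarrow0 .$$

*Few agents are blank.* Only mutations create blank agents, and a blank agent that hears an address without guessing ceases to be blank. So $\mathcal L\theta_\circ\le\alpha$ everywhere. Outside $\mathcal Q$, when $\theta_\circ\ge\eta/2$ and $n$ is large, (3) gives
$$\mathcal L\theta_\circ\le\alpha-\tfrac14\big(\theta_\circ\sqrt\alpha-w\big)\le-\alpha .$$
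Stationarity, applied to the function $(\theta_\circ-\eta/2)_+^2$, yields
$$2\alpha\,\mathbb E_{\mu_n}(\theta_\circ-\eta/2)_+\le4\alpha\,\mu_n(\mathcal Q)+\frac1n\longrightarrow0 .$$
Hence $\mu_n\{\theta_\circ\le\eta\}\to1$.

*The Lyapunov function.* Apply Remark 1 with $i=\circ$ and a fixed smooth $\psi\ge0$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,1]$. Since $\theta^*_\circ\ge3/4$, the time $T$ in that remark depends only on $C$ and $\lambda$. We obtain a Lyapunov function of uniformly bounded norm, with $\dot V=-1$ whenever $\theta_\circ\le\eta$. Enlarging $C$ completes the proof. ∎

## VI. Conclusion

The finiteness of the state space in the concentration theorem of [1] cannot be replaced by resets at a fixed rate together with exponential stability of the mean-field ODE. On Erdős–Rényi graphs with diverging degree, the theorem extends to all noisy models with countably many states exactly when $p=n^{-o(1)}$. Below that density, a bounded number of neighbors identifies a node, and agents can recover their addresses faster than the noise erases them.

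We leave two questions open. The model in Theorem 3 is built from the sampled graphs, and we do not know whether a noisy and stable model fixed before the sampling can fail. Also, the best power of $|\mathcal A|$ in the finite-state bound is $1/2$ for general models, but for uniformly noisy and stable models we have only shown that it lies between $1/4$ and $1/2$.

## Appendix: Proof of Proposition 1

*Part 1.* This estimate is standard (compare [5, Theorem 3]). Let $t=2n\sqrt{np}$, so that $t\le n^2p$ for large $n$. The total number of edges, and the number of edges between two given disjoint sets, are binomial with variance at most $n^2p/2$. By Bernstein's inequality, each deviates from its mean by more than $t$ with probability at most
$$2e^{-t^2/(2n^2p)}=2e^{-2n}.$$
There are $3^n$ disjoint pairs of sets, and $\sum_n3^ne^{-2n}<\infty$. By the Borel–Cantelli lemma, almost surely $d\sim np$ and $W_{\mathcal G_n}=O(t/(n^2p))=O((np)^{-1/2})$.

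*Part 2.* Fix $k$. Eventually $np^k\ge\sqrt n$. Apply Chernoff's bound with relative error $n^{-1/8}$, a union bound, and the Borel–Cantelli lemma. Almost surely, all degrees are $(1+o(1))np$, and every $k$ distinct nodes have $(1+o(1))np^k$ common neighbors, uniformly. Each tuple of distinct nodes then has probability $(1+o(1))n^{-k}$ in Definition 3. So $\Delta_k\to0$, and the network is ATM by Part 1.

*Part 3.* Consider only those $n$ with $p\le n^{-\gamma}$. Since $np\to\infty$, we have $\gamma<1$ and $k\ge2$. Put $c'=\min\{1,k\gamma-1\}$ and $c=c'/3$. Part 1 gives (L1).

The expected number of ambiguous tuples with distinct entries, summed over all nodes, is at most
$$n^{k+2}p^{2k}=n(np)^k\cdot np^k\le n(np)^{k-c'} .$$
The expected number of tuples of neighbors with a repeated entry is $O(n(np)^{k-1})$. By Markov's inequality, (L2) holds with probability tending to one.

For fixed $j$, the expected number of $j$-sets spanning more than $hj$ edges is at most
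$$2^{j^2}n^jp^{hj+1}\le2^{j^2}n^{-\gamma}.$$
So, for each $s$, the graph is $(s,h)$-sparse with probability tending to one.

Choose $n_1<n_2<\cdots$ such that $\mathcal G_{n_s}$ violates (L2) or $(s,h)$-sparsity with probability at most $2^{-s}$. By the Borel–Cantelli lemma, this subsequence is almost surely $(k,h)$-locating. ∎
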